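# The maximum k-colorable subgraph problem just beyond interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum k-colorable subgraph problem is polynomial for interval graphs, the chordal graphs of leafage at most two. We prove that it is NP-complete for leafage three. For leafage $\ell\ge 2$ we give a randomized algorithm with running time $2^{(\ell-2)k}n^{O(1)}$. Under the randomized exponential time hypothesis, this exponent is optimal up to an absolute constant factor for every $\ell\ge3$. We also show that the weighted problem is NP-complete for strongly chordal graphs, even with leafage three and bounded weights. With polynomial weights and unrestricted leafage, it is W[1]-hard in k for strongly chordal graphs.

*Keywords:* Chordal graph, strongly chordal graph, leafage, k-colorable subgraph, exponential time hypothesis

## 1. Introduction

All graphs are finite and simple, all subgraphs are induced, and n denotes the number of nodes. A *tree representation* of a graph consists of a tree T and a subtree $T_v$ for each node v, such that two nodes are adjacent exactly when their subtrees meet. We call the vertices of T *points*. The graphs with a tree representation are the *chordal* graphs. The *leafage* of a chordal graph is the least possible number of leaves of T [14]. Thus the interval graphs are those of leafage at most two.

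A 0–1 matrix is *totally balanced* if no submatrix is the incidence matrix of a cycle of length three or more. A chordal graph is *strongly chordal* if the incidence matrix of its nodes and maximal cliques is totally balanced [8]. This class also contains the interval graphs.

The *maximum k-colorable subgraph problem* asks, for a given graph and integer k, for a largest set of nodes inducing a k-colorable subgraph. In the *weighted* problem we maximize the total weight of the set. In the *connected* problem the subgraph must be connected.

Yannakakis and Gavril [17] solved these problems for chordal graphs in time $n^{O(k)}$. For unrestricted k they proved NP-completeness on split graphs. On interval graphs they solved the unweighted problem greedily and the weighted problem by linear programming. We ask how far their algorithms can be extended.

There are two natural directions. The first is bounded leafage, where problems such as dominating set and subset feedback vertex set become polynomial [9,15]. The reduction of [17] needs an unbounded number of leaves. The closest work that we know is that of Emek et al. [7] on packing subtrees under capacity constraints, which restricts the leaves of each subtree rather than those of T. For general chordal graphs there are an approximation scheme [5] and algorithms exponential in the size of the solution [2].

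The second direction is the strongly chordal graphs. Here the unweighted problem is still solved by a greedy algorithm, that of Hoffman, Kolen and Sakarovitch [12]. We know of no earlier hardness result for our problem in either direction.

In Section 2 we show that the problem is NP-complete for leafage three. We solve it for leafage $\ell$ in randomized time $2^{(\ell-2)k}n^{O(1)}$, which is polynomial for $\ell=2$. We then show that the product $\ell k$ in the exponent is necessary, even when $\ell\ge3$ is fixed or k is a large constant. The lower bounds also hold for the connected problem.

In Section 3 we show that the weighted problem is NP-complete for strongly chordal graphs of leafage three with integer weights at most 300. Without the bounds on leafage and weights, the $n^{O(k)}$ algorithm of [17] cannot be improved to $f(k)n^{o(k)}$ on strongly chordal graphs.

Our running time lower bounds assume the *exponential time hypothesis* (ETH): for some $\varepsilon>0$, 3-SAT with N variables cannot be solved in time $O(2^{\varepsilon N})$. All reductions are deterministic, so the bounds apply to randomized algorithms under the randomized form of ETH.

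The algorithm combines the dynamic program of [17] with the determinant sieve used by Björklund [3] for multidimensional matching and by Eiben, Koana and Wahlström [6] for matroid intersection. The reductions borrow the variable rings of the classical proof for 3-dimensional matching, and the equal-sum condition of numerical matching [10].

## 2. Chordal graphs with few leaves

The *load* of a set U of nodes at a point p is the number of $v\in U$ with $p\in T_v$. Chordal graphs are perfect, and pairwise intersecting subtrees have a common point. Hence U induces a k-colorable subgraph exactly when all its loads are at most k (compare [17, Theorem 2.1]).

We begin with the algorithm. Let $k\le n$, let the leafage be at most $\ell$, where $\ell\ge2$, and let the weights w(v) be nonnegative integers with sum W. A representation with the fewest leaves can be found in polynomial time [11].

Split points of large degree until all degrees are at most three. Attach to each leaf a new point lying in no $T_v$ (two new points if T is a single point), and root T at a leaf r. At most $\ell-2$ points now have two sons. For every point p add k *dummy* subtrees $\{p\}$ of weight zero. Call a family of subtrees *exact* if its load is k everywhere. The optimum equals the largest weight of an exact family.

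Let $C_p$ be the set of subtrees containing p, so that $|C_p|=k$ at each leaf. We work in characteristic two, with indeterminates $\tau$ and $\xi_{uv}$. For a point q with father $q^*$, define a matrix $A_q$ with rows $C_q$ and columns $C_{q^*}$ by

$$A_q[u,v]=\begin{cases}1&\text{if }u=v,\\ \xi_{uv}\,\tau^{w(u)}&\text{if }u\notin C_{q^*}\text{ and }v\notin C_q,\\ 0&\text{otherwise.}\end{cases}$$

Put

$$\Phi=\sum_{(S_p)}\ \prod_{q\ne r}\det A_q[S_q,S_{q^*}],$$

where the sum runs over all choices of a k-subset $S_p\subseteq C_p$ for every point p.

The minor at q has a zero row or column unless $S_q\cap C_{q^*}=S_{q^*}\cap C_q$. If this equality holds, the minor is $\tau^{w(S_q\setminus C_{q^*})}$ times the determinant of a matrix of distinct indeterminates with rows $S_q\setminus C_{q^*}$. Since subtrees are connected, the nonzero terms of $\Phi$ correspond to the exact families U, with $S_p=U\cap C_p$.

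Each member of $U\setminus C_r$ is a row of indeterminates exactly once, at its highest point. So the term of U has degree w(U) in $\tau$, and each of its monomials determines U. Different terms cannot cancel. Therefore the degree of $\Phi$ in $\tau$ is the optimum.

To evaluate $\Phi$ we use an identity. Let P and Q be matrices with k rows and the same column set, and let P[S] denote the restriction of P to a set S of k columns. For $I\subseteq\{1,\dots,k\}$ let $D_I$ be the diagonal matrix with entries $\sum_{i\in I}Q[i,v]$. In characteristic two the determinant equals the permanent, so Ryser's formula gives

$$\det P[S]\,\det Q[S]=\det P[S]\sum_I\prod_{v\in S}\sum_{i\in I}Q[i,v]=\sum_I\det (PD_I)[S].\tag{1}$$

Define $F_p(S)$ like $\Phi$, but with $S_p=S$ fixed and with the sum and product restricted to the proper descendants of p. Suppose that j points with two sons lie at or below p. We claim that

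$$F_p(S)=\sum_J\det M_{p,J}[S],$$

where J ranges over the j-tuples of subsets of $\{1,\dots,k\}$, and each $M_{p,J}$ is a matrix with k rows and columns $C_p$ that does not depend on S.

If p has no son, take the identity matrix. Otherwise $F_p(S)$ has one factor for each son q. By induction and the Cauchy–Binet formula, this factor is

$$\sum_{S_q}F_q(S_q)\det A_q[S_q,S]=\sum_J\det(M_{q,J}A_q)[S].$$

This proves the claim when p has one son. When it has two, multiply the two sums and apply (1) to every product.

Thus $\Phi=F_r(C_r)$ is a sum of at most $2^{(\ell-2)k}$ determinants. Once the indeterminates have values, each determinant is computed by one pass over T.

Take a field of characteristic two with more than $W+3(n+1)k|T|$ elements. Give the $\xi_{uv}$ independent random values, evaluate $\Phi$ at $W+1$ values of $\tau$, and interpolate. The leading coefficient has degree at most $k|T|$ in the $\xi_{uv}$, so it vanishes with probability at most $1/(3(n+1))$ [16]. To find an optimal set, examine the nodes in turn and delete each one whose deletion preserves the optimum.

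For the connected problem, first subdivide every edge of the original tree, and put the new point in those subtrees that contain the edge. Try each of the $n^{O(\ell)}$ subtrees R as the union of the solution. Run the algorithm on R, keeping only the $T_v\subseteq R$ and giving each point of R only $k-1$ dummies. The attached leaves still receive k. The solution must then cover R, which makes it connected. We have proved the following.

**Theorem 2.1.** *For chordal graphs of leafage at most $\ell$, where $\ell\ge2$, with nonnegative integer weights of sum W, a maximum weight k-colorable subgraph can be found with probability at least 2/3 in time $2^{(\ell-2)k}(n+W)^{O(1)}$. The connected problem costs a further factor $n^{O(\ell)}$.*

We turn to lower bounds. A *matching instance* of dimension $\ell$ and size k consists of multisets $Z_1,\dots,Z_\ell$ of k rational numbers each, and a set Y of vectors with $\ell$ coordinates. A *solution* is a set of k vectors of Y whose ith coordinates form the multiset $Z_i$, for every i. The instance is *level* if every vector has coordinate sum zero and the members of all the $Z_i$ together have sum zero.

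The *graph of the instance* is represented on a tree with a center o and $\ell$ legs. Leg i has a point (i,t) for each number t occurring in $Z_i$ or as an ith coordinate, in increasing order away from o, and ends with a point $(i,\infty)$. There are two kinds of subtrees:

- each $y\in Y$ gives the subtree $\{o\}\cup\{(i,t):1\le i\le \ell,\ t\le y_i\}$;
- each $z\in Z_i$, counted with multiplicity, gives a *tail* $\{(i,t):t>z\}$.

Consider all the tails together with a set $Y'$ of at most k vectors. Its load at (i,t) is at most k exactly when

$$|\{y\in Y':y_i\ge t\}|\le|\{z\in Z_i:z\ge t\}|.\tag{2}$$

For a solution, (2) holds with equality. If each $Z_i$ contains two different numbers, the resulting subgraph is also connected: the vectors form a clique, the tails of each leg form a clique, and the longest tail of each leg meets a chosen vector.

**Lemma 2.2.** (a) *A level instance has a solution if and only if its graph has a k-colorable subgraph with $(\ell+1)k$ nodes.*

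(b) *Suppose that all numbers of an instance are positive, and let $\sigma$ be the total of the $Z_i$. Weight each vector by its coordinate sum, and give every tail a weight L larger than all these sums. Then the instance has a solution if and only if some k-colorable subgraph has weight at least $\ell kL+\sigma$.*

**Proof.** A solution, with all the tails, gives the required subgraph in both cases.

For the converse in (a), the subgraph contains at most k vectors, since they all contain o. So it contains exactly k vectors and all $\ell k$ tails. By (2), the jth largest of their ith coordinates is at most the jth largest member of $Z_i$. Summing over i and j gives zero on both sides. Hence all these inequalities are equalities.

For (b), take a subgraph of maximum weight. Suppose that it misses a tail on leg i. Add this tail and, if any vector is chosen, remove one with the largest ith coordinate. No load increases within the removed subtree, and the remaining points of leg i lie only in tails, of which there are k. This gives a heavier k-colorable subgraph, a contradiction. So all tails are present. By (2) and positivity, the chosen vectors weigh at most $\sigma$, with equality only if they form a solution. □

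With $Z_i=\{1,\dots,k\}$, part (b) reduces perfect $\ell$-dimensional matching to the weighted problem with the same $\ell$ and k. Any improvement of the base $2^{\ell-2}$ in Theorem 2.1 would therefore improve the bound of [3] for that problem.

By a *system* we mean a set of equations in 0–1 variables, each saying that the sum of two or three distinct variables is 1, such that every variable occurs in one, two or three equations.

There is a standard translation of 3-SAT into systems. Write $x+\bar x=1$ for each variable. Replace each clause $a\vee b\vee c$ by

$$\bar a+u_1+u_2=1,\qquad b+u_2+u_3=1,\qquad \bar c+u_3+u_4=1,$$

with new variables $u_i$. Finally, use a separate copy of a variable for each occurrence, and *tie* consecutive copies $u,u'$ by $u+h=1$ and $h+u'=1$, with h new. The size is linear in the number of clauses. So solvability of systems is NP-complete. Under ETH and by the sparsification lemma [13], there is $\varepsilon>0$ such that systems with N variables cannot be decided in time $O(2^{\varepsilon N})$.

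**Theorem 2.3.** *Let a system with N variables and integers $\ell\ge3$, $k\ge2$ with $\ell k\ge140N$ be given. In time polynomial in $N+k2^\ell$ we can construct an integer M and a chordal graph G, of leafage at most $\ell$ and with at most $k2^{\ell+1}$ nodes, with the following properties. If the system is solvable, G has a connected k-colorable subgraph with M nodes. Otherwise G has no k-colorable subgraph with M nodes.*

**Proof.** We construct an equivalent level instance of size k and dimension at most $\ell$, with at most $k2^\ell$ vectors, in which each $Z_i$ contains two different numbers. The theorem then follows from Lemma 2.2(a) and the remark on connectivity.

*Case 1: $k\ge6N$.* We use dimension three. Add a duplicate $e'$ of each equation e. We need a parameter $a_{x,0}$ for each variable x, a parameter $\Delta_e$ for each original equation e, and a parameter $t_f$ for each original or duplicate equation f. Put $\Delta_{e'}=-\Delta_e$.

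If x occurs in $e_1,\dots,e_d$, write $f_1,\dots,f_{2d}$ for the list $e_1,\dots,e_d,e'_1,\dots,e'_d$. For $1\le j\le2d$ define

$$a_{x,j}=a_{x,j-1}+\Delta_{f_j},\qquad b_{x,j}=-a_{x,j-1}-t_{f_j}.$$

Note that $a_{x,2d}=a_{x,0}$. For each pair (x,j) put into Y a *true* and a *false* vector, respectively

$$(a_{x,j-1},\ b_{x,j},\ t_{f_j})\qquad\text{and}\qquad(a_{x,j},\ b_{x,j},\ t_{f_j}-\Delta_{f_j}).$$

Let $Z_1$ consist of the $a_{x,j}$ and $Z_2$ of the $b_{x,j}$, for $j\ge1$. For each equation f with $|f|$ variables, let $Z_3$ contain $t_f$ once and $t_f-\Delta_f$ exactly $|f|-1$ times. The three multisets have the same size $k_0=\sum_f|f|\le6N$.

Each vector has sum zero. The members of $Z_1$ and $Z_2$ sum to $-\sum_f|f|t_f$. Those of $Z_3$ sum to $\sum_f|f|t_f$, because $\Delta_e$ and $\Delta_{e'}$ cancel. So the instance is level.

Choose the parameters to be distinct powers of 3. Distinct linear forms in them with coefficients $0,\pm1$ then have distinct values. For $1\le j\le 2d$, the difference $a_{x,j}-a_{x,0}$ is the sum of $\Delta_e$ over a nonempty prefix or a proper suffix of $e_1,\dots,e_d$, and these 2d sets are distinct. Hence the members of $Z_1$ are distinct. The members of $Z_2$ are distinct because $b_{x,j}$ identifies x and $f_j$. The numbers $t_f$ and $t_f-\Delta_f$ are also all distinct.

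The second coordinate now says that a solution takes exactly one of the two vectors of each pair (x,j). The number $a_{x,j}$ is the first coordinate only of the false vector of (x,j) and the true vector of (x,j+1), with indices read cyclically. So the first coordinate says that the vectors chosen for x are all true or all false. The third says that each equation has exactly one true variable. Thus the instance is equivalent to the system.

To raise the size to k, add $k-k_0$ vectors of sum zero with fresh coordinates, and add these coordinates to the $Z_i$. Every solution must use them. There are at most 2k vectors in all.

*Case 2: $k<6N$.* Divide the variables into k groups, possibly empty, each of size at most $s=\lceil N/k\rceil\le7N/k$. Number the equations $1,2,\dots$. Each equation shares a group with fewer than 9s others. We can therefore partition the equations greedily into at most 9s nonempty classes, so that no group meets two equations of one class.

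Make a vector y for each group g and each assignment to its variables that puts at most one 1 in every equation. Let $y_0=g$. For each class i, let $y_i=0$ if g meets no equation of the class. If g meets equation e of class i, let $y_i$ be $2e$ plus the number of 1's that the assignment puts in e.

Let $Z_0=\{1,\dots,k\}$. For each equation e of class i that meets $m_e$ groups, put $2e+1$ into $Z_i$ once and $2e$ exactly $m_e-1$ times. Fill $Z_i$ with zeros up to size k.

Coordinate 0 selects one assignment for each group. The other coordinates say that every equation contains exactly one 1. So the instance is equivalent to the system. Make it level by appending the negative of every coordinate, with the multiset $-Z_i$. Its dimension is then at most $2(9s+1)\le20s\le\ell$, and it has at most $k2^s$ vectors. □

**Corollary 2.4.** *The maximum k-colorable subgraph problem and its connected version are NP-complete for chordal graphs of leafage at most three. Under ETH there is an absolute constant $\delta>0$ such that neither problem can be solved*

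(a) *in time $2^{\delta\ell k}n^{O(1)}$ for leafage at most $\ell$, for any fixed $\ell\ge3$; or*

(b) *in time $O(2^{\delta\ell k}n^{\delta k})$, where $\ell$ is the leafage, for any sufficiently large fixed k.*

**Proof.** For NP-completeness take $\ell=3$ and $k=47N$. For the rest, let $\delta=\varepsilon/300$ and let N be large.

In (a) take $k=\lceil140N/\ell\rceil$. Then $n=O(N)$, and the algorithm would decide the system in time $2^{140\delta N}N^{O(1)}$.

In (b) take $\ell=\lceil140N/k\rceil$. Then $n=O(2^{140N/k})$, the construction takes time $2^{O(N/k)}N^{O(1)}$, and the algorithm takes time $O(2^{280\delta N})$.

In both cases the total is $O(2^{\varepsilon N})$, a contradiction. □

## 3. Strongly chordal graphs

Every maximal clique consists of the subtrees through some point. A graph is therefore strongly chordal if it has a representation whose incidence matrix of points and subtrees is totally balanced.

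We use one fact about the incidence matrix of a cycle of length at least three: the two sets containing any one element are incomparable. To exclude such a submatrix, it suffices to find an element of it such that the sets containing that element are nested within the submatrix.

**Theorem 3.1.** *The maximum weight k-colorable subgraph problem is NP-complete for strongly chordal graphs of leafage at most three with weights in $\{1,\dots,300\}$.*

**Proof.** We first rewrite a given system with N variables in a regular form. Make a sequence of at least two rows, each containing one copy of every variable, such that consecutive rows differ by at most one exchange of neighbors. Tie the copies of each variable in consecutive rows. Using O(N) rows per equation, we can give each original equation a row of its own in which its variables are consecutive. Impose the equation on that row. This is an equivalent system of polynomial size.

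Give the ith variable of row j the position $\pi=jN+i$. The auxiliary variable and the two equations of a tie receive the position of the earlier copy. An imposed equation receives the position of its first variable. At most two variables share a position. Whenever x occurs in e,

$$\pi(e)-\pi(x)\in\{0,-1,-2,-N+1,-N,-N-1\}.$$

Apply Case 1 of the proof of Theorem 2.3 to this system, without the final padding and with the following change of parameters. Multiply the powers of 3 by a positive number so small that all numbers of the instance have absolute value less than 1/2. Then add $\pi(x)$ to $a_{x,0}$, and add $-2\pi(e)$ to $t_e$ and $t_{e'}$. Since only integers were added, distinct numbers remain distinct. The instance is still level and equivalent to the system.

Consider a vector belonging to x and to e or $e'$. Its first coordinate differs from $\pi(x)$ by less than 1/2. Its second differs from $\pi(x)+2(\pi(e)-\pi(x))$ by less than 1/2.

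Each variable has at most 12 vectors, so at most 24 vectors share a value of $\pi(x)$. We can thus give each vector a *type* $c(y)\in\{1,\dots,144\}$, such that vectors of one type have the same value of $\pi(e)-\pi(x)$ and different values of $\pi(x)$. Within a type, the first and second coordinates increase strictly together. Finally, scale the instance so that all its numbers lie in $(-1/4,1/4)$. Then

$$\text{the numbers }c(y)+y_1\text{ and }c(y)+y_2\text{ define the same strict linear order on }Y.\tag{3}$$

Let $k_0$ be the size of this instance, so that $|Y|=2k_0$. We build a second instance, of size $k=3k_0$. Replace each $y\in Y$, of type c, by three vectors

$$\begin{aligned}y^0&=(c+y_1,\ \ c+y_2,\ \ y_3),\\ y^1&=(c+y_1,\ \ -1-y_1/2,\ \ -1-y_1/2),\\ y^2&=(-2-y_2/2,\ \ c+y_2,\ \ -2-y_2/2).\end{aligned}$$

Put $E_i=\{-i-z/2:z\in Z_i\}$ for $i=1,2$, and let

$$Z'_1=\{c(y)+y_1:y\in Y\}\cup E_2,\qquad Z'_2=\{c(y)+y_2:y\in Y\}\cup E_1,\qquad Z'_3=Z_3\cup E_1\cup E_2.$$

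By (3), only the numbers coming from $Z_3$ can be repeated in these multisets.

The two instances are equivalent. Recall that, for $i=1,2$, each $z\in Z_i$ is the ith coordinate of exactly two vectors $y,\tilde y$ of Y. A solution of the second instance takes exactly one of $y^i,\tilde y^i$, because of the number $-i-z/2$. It also takes exactly one of $y^0,y^i$, because of $c(y)+y_i$, and likewise for $\tilde y$. Hence it takes exactly one of $y^0,\tilde y^0$. The third coordinates of the chosen vectors of the form $y^0$ make up $Z_3$. So the corresponding vectors y solve the first instance.

Conversely, given a solution of the first instance, take $y^0$ for each y in it, and take $y^1,y^2$ for every other y. This solves the second instance.

The coordinate sums of $y^0,y^1,y^2$ are $2c$, $c-2$ and $c-4$. After adding 3 to every number, all numbers are positive and all sums are integers between 6 and 297. Lemma 2.2(b), with $L=298$, gives the required weights.

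It remains to show that the graph is strongly chordal. The graph depends only on the order of the numbers within each coordinate, so we may use the numbers before 3 was added. In the second coordinate replace $c(y)+y_2$ by $c(y)+y_1$. In the third, add 145 to the numbers coming from $Z_3$. Both changes preserve order, the first by (3). Now *the two smallest coordinates of every vector are equal*.

Call t the depth of the point (i,t), and give o depth $-\infty$. Suppose that the incidence matrix has a cycle submatrix, and let (i,d) be a deepest point of it. Restrict the subtrees containing (i,d) to the points of depth at most d.

A tail becomes a segment of leg i ending at depth d. A vector y contains o, all of leg i up to depth d, and both other legs up to the same depth $\min(d,y_1,y_2,y_3)$. All these sets are nested, a contradiction. □

Solutions of a matching instance correspond to families with load exactly k at every point. Hence the proof also shows that it is NP-complete to decide, given k and a totally balanced matrix A, whether $Ax=k\mathbf 1$ has a 0–1 solution. For the larger class of balanced matrices with a general right-hand side, hardness was proved in [1].

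By Theorem 2.1, the instances above can be solved in time $2^kn^{O(1)}$. We now show that for strongly chordal graphs in general, k cannot be removed from the exponent of n.

**Theorem 3.2.** *For strongly chordal graphs with polynomially bounded positive integer weights, the maximum weight k-colorable subgraph problem is W[1]-hard with parameter k. Under ETH it cannot be solved in time $f(k)n^{o(k)}$ for any computable f.*

**Proof.** We reduce from the problem of finding a clique of size h in a graph H on $\{1,\dots,m\}$, where $2\le h\le m$. This problem is W[1]-hard, and under ETH it has no $f(h)m^{o(h)}$ algorithm [4].

Put $k=h+1$, $R=hm$ and $s=R+1$. For $1\le i<j\le k$ and $0\le a,b\le R$, let $g_{ij}(a,b)=1$ if $j\le h$, $a,b\ge1$ and ab is not an edge of H. Otherwise let $g_{ij}(a,b)=0$. Define

$$F_{ij}(a,b)=4ab+g_{ij}(a,b),$$

and for $a,b\ge1$,

$$\mu_{ij}(a,b)=F_{ij}(a,b)-F_{ij}(a-1,b)-F_{ij}(a,b-1)+F_{ij}(a-1,b-1).$$

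Then $2\le\mu_{ij}(a,b)\le6$.

Start with a clique K on the pairs (i,v), where $1\le i\le k$ and $1\le v\le R$. Let $K_i$ consist of the pairs with first entry i. To *attach* q nodes to a set $Q\subseteq K$ means to add q new nodes, adjacent to each other and to Q.

For all $i<j$ and $1\le a,b\le R$, attach $k-j+i$ nodes, each of weight $\mu_{ij}(a,b)$, to

$$Q_{ijab}=\{(i,v):v\ge a\}\cup K_{i+1}\cup\dots\cup K_{j-1}\cup\{(j,v):v\ge b\}.$$

Let P be the total weight of these nodes, and put $B=P+2ks^2+1$. Give (i,v) the weight $B+4sv-2v^2$, which lies between B and $B+2s^2$. Finally, attach to each $K_i$ a set of $k-1$ *guards*, each of weight 2B. Let $\Gamma$ be the total weight of the guards. The size and the weights are polynomial in m.

The graph is represented on a star, with K at the center and one leaf for each attachment. An attached node contains only one point, so it belongs to no cycle submatrix. Order K lexicographically in two ways, by $(i,v)$ and by $(-i,v)$. Each of the sets K, $K_i$ and $Q_{ijab}$ is the intersection of a final segment of the first order with a final segment of the second.

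In a cycle submatrix, take the node that is least in the first order. On the nodes of the submatrix, the sets containing this node are final segments of the second order. They are therefore nested, which is impossible. So the graph is strongly chordal.

An optimal subgraph contains all the guards. Indeed, a missing guard of $K_i$ could either be added or be exchanged for a chosen node of $K_i$, which is lighter. Hence the subgraph has at most one node in each $K_i$. If it missed some $K_i$, its weight would be at most

$$\Gamma+(k-1)(B+2s^2)+P<\Gamma+kB.$$

But the guards together with one node from each $K_i$ are k-colorable and weigh at least $\Gamma+kB$. So an optimal subgraph contains exactly one node $(i,v_i)$ for every i.

Fix such a choice. The set $Q_{ijab}$ contains $j-i+1$ chosen nodes if $v_i\ge a$ and $v_j\ge b$, and at most $j-i$ otherwise. In the first case exactly one of its attached nodes must be left out. In the second case all can be kept. The weight lost for the pair i,j is thus

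$$\sum_{a\le v_i}\ \sum_{b\le v_j}\mu_{ij}(a,b)=F_{ij}(v_i,v_j).$$

Since $\sum_{i<j}4v_iv_j=2(\sum_i v_i)^2-2\sum_i v_i^2$, the best weight for this choice is

$$\Gamma+P+kB+2s^2-2\Big(\sum_i v_i-s\Big)^2-\sum_{i<j}g_{ij}(v_i,v_j).$$

It reaches $\Gamma+P+kB+2s^2$ exactly when $v_1,\dots,v_h$ are pairwise adjacent in H and $v_k=s-(v_1+\dots+v_h)$. For any clique $v_1,\dots,v_h$ of H, this value of $v_k$ lies between 1 and R. Hence the bound is reached if and only if H has a clique of size h. □

We have not tried to minimize the constant 300 in Theorem 3.1, and we do not know whether weights 1 and 2 suffice.
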